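# Absolute Value Equations: Hardness Directly from Satisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a simpler proof of Mangasarian's theorem that the absolute value equation $Ax+B|x|=b$ is NP-hard to solve and that its special case $B=\pm I$ solves the general linear complementarity problem. For hardness, a 3-satisfiability instance with clause matrix $C$ is written as $|x|=e,\ |y|=Cx+e$, where $e$ is a vector of ones. No complementarity, knapsack or partition problem intervenes, and all data lie in $\{0,1,-1\}$. For complementarity, one change of variables turns a problem of order $n$ into an equation of order $2n$, without rescaling or matrix inversion. The original equation of order $n$, with its rescaling, follows by elimination.

**Keywords:** absolute value (AV) equations, NP-hardness, satisfiability, linear complementarity

## 1. Introduction

Our subject is the absolute value (AV) equation:

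$$Ax+B|x|=b, \tag{1}$$

with data $A,B\in R^{m\times n}$ and $b\in R^m$, together with its square special case:

$$Ax-|x|=b. \tag{2}$$

A system has the form (2) exactly when it gives the absolute value of each unknown as an affine function of the unknowns. Multiplying (2) by $-1$ shows that the cases $B=-I$ and $B=I$ are interchangeable. Mangasarian [6, Propositions 1 and 2] proved that every linear complementarity problem (LCP) can be solved through (2), and that (2), and with it (1), is NP-hard. Section 2 proves both assertions, independently of each other, and Section 3 contains closing remarks.

The hardness proof in [6] starts from the knapsack problem, quotes its formulation as an LCP [1], and converts that LCP to (2) by a matrix inversion. The simplest proof known to us, and the closest to ours, appears in the survey of Hladík, Moosaei, Hashemi, Ketabchi and Pardalos [4, Theorem 1]. It writes the partition problem for an integer vector $a$ as $|x|=e,\ a'x=0$. To reach the form (2), it then splits the last equation into two opposite inequalities:

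$$|x|=e,\qquad |y_1|=-a'x,\qquad |y_2|=a'x. \tag{3}$$

This is brief, but it leaves most of the work to the theorem that partition is NP-hard. The standard proofs of that theorem lead from satisfiability through three-dimensional matching [3, Section 3.1], or through coloring, exact cover and knapsack [5]. They pack many constraints into the digits of large integers and verify that no carries occur. An AV equation may have as many rows as we like, so this packing is unnecessary. We give each clause its own row. The resulting argument is about as long as the passage from partition to (3) alone, and it replaces both that passage and the reductions leading to partition. It also proves strong NP-hardness. Unless P = NP, (3) cannot do so, because partition has a pseudopolynomial algorithm [3].

The ingredients are known, and our contribution is the shorter route obtained by combining them. The equation $|x|=e$ and the use of an absolute value as a slack are both present in (3). Reading a clause as a linear inequality goes back to Karp's treatment of 0–1 integer programming [5], and it is used similarly for neural networks by Sälzer and Lange [8] and by Nguyen [7]. Our change of variables for the LCP is that of the modulus method [10], and it also underlies [6] and [4, Section 2.2]. The auxiliary variable $y=|x|$ occurs in [4, Section 3], in an inversion-free conversion of (1) to (2) that triples the number of unknowns. For the LCP we only double it.

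Our notation is as follows. Vectors are columns, a prime denotes transposition, and $z\perp w$ means $z'w=0$. Absolute values, minima and inequalities of vectors are taken componentwise. We write $C_j$ for row $j$ of a matrix $C$. The identity matrix $I$ and the vector of ones $e$ have whatever dimension the context requires.

## 2. Complementarity and Hardness

We begin with the LCP, which for given $M\in R^{n\times n}$ and $q\in R^n$ asks for $z\in R^n$ such that:

$$0\le z\ \perp\ Mz+q\ge 0. \tag{4}$$

**Proposition 1 (LCP as an AV Equation).** *Let $M$ and $q$ be arbitrary.*

*(i) The map $(x,y)\mapsto z=(x+y)/2$ is a bijection from the solutions of the following equation of the form (2) onto the solutions of (4):*

$$|x|=y,\qquad |y|=x+M(x+y)+2q. \tag{5}$$

*(ii) Multiplying $M$ and $q$ by a suitable positive constant makes $I-M$ nonsingular and preserves the solutions of (4). When $I-M$ is nonsingular, these solutions are exactly the vectors $z=(I-M)^{-1}(x+q)$ for which:*

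$$(I-M)^{-1}(I+M)x-|x|=-2(I-M)^{-1}q. \tag{6}$$

**Proof:** (i) Make the invertible change of variables $x=z-w,\ y=z+w$. Since $z+w-|z-w|=2\min(z,w)$, the first equation of (5) says that $0\le z\perp w\ge0$. When it holds we have $|y|=y$, and the second equation says that $w=Mz+q$.

(ii) Any positive constant whose reciprocal is not an eigenvalue of $M$ will do. Eliminating $y$ from (5) leaves $(I-M)|x|=(I+M)x+2q$, which is (6). The formula for $z$ follows from $x=z-w=(I-M)z-q$. ∎

Equation (6) is the equation of [6, Proposition 1], because $I+M$ commutes with $(I-M)^{-1}$ and $(I+M)(I-M)^{-1}+I=2(I-M)^{-1}$.

For hardness we quote one result, the NP-completeness of 3-satisfiability [2], [3, Theorem 3.1]. An instance of this problem consists of Boolean variables $u_1,\dots,u_\ell$ and $k$ clauses. Each clause is a set of three literals, a literal being some $u_i$ or its negation $\bar u_i$. The question is whether some truth assignment makes at least one literal true in every clause.

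**Proposition 2 (Hardness of AV Equations).** *Deciding whether (1), with rational data, has a solution is strongly NP-hard. This holds already for (2) with $b=-e$ and with all entries of $A$ in $\{0,1,-1\}$.*

**Proof:** Given an instance of 3-satisfiability, replace each literal $u_i$ by $x_i$ and each literal $\bar u_i$ by $-x_i$. Define the $k\times\ell$ matrix $C$ by letting $C_jx$ be the sum of the three terms of clause $j$. The system in $(x,y)\in R^{\ell+k}$:

$$|x|=e,\qquad |y|=Cx+e, \tag{7}$$

is constructed in polynomial time. It is (2) with $b=-e$ and $A=\begin{bmatrix}0&0\\ C&0\end{bmatrix}$, whose entries lie in $\{0,1,-1\}$.

The first equation of (7) says that $x$ is a truth assignment, with $1$ for true and $-1$ for false. For such an $x$, the second equation has a solution $y$ exactly when $C_jx\ge-1$ for every $j$. A sum of three numbers $\pm1$ is at least $-1$ exactly when at least one of them is $1$. Hence (7) is solvable if and only if the instance is satisfiable. ∎

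For example, the clause $\{u_1,\bar u_2,u_3\}$ contributes the single row $|y_j|=x_1-x_2+x_3+1$.

**Note.** For NP-hardness of (2) alone, even the reduction of satisfiability to 3-satisfiability can be omitted. If clause $j$ has $r_j$ literals, let $C_jx$ be the sum of its $r_j$ terms and use the row $|y_j|=C_jx+r_j-2$. When $t$ of the literals are true, the right side equals $2(t-1)$, which is nonnegative exactly when the clause is satisfied. Thus the only outside result needed is Cook's theorem that satisfiability of clauses of arbitrary length is NP-complete [2], [3, Theorem 2.1].

## 3. Conclusion and Outlook

Each assertion of Mangasarian's theorem can be read off from a system with two blocks of unknowns: (5) for complementarity and (7) for hardness. In (7) the absolute value supplies a binary choice in the first block and a nonnegative slack in the second, which is all that satisfiability requires.

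The matrix of (7) has at most three nonzero entries in each row. For the LCP, Sumita, Kakimura and Makino [9] have shown that two nonzero entries per row already give strong NP-hardness. It would be interesting to find a reduction as short as (7) for AV equations with that sparsity.
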